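\documentclass{amsart}

\usepackage{fullpage,amssymb}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dv}{\operatorname{div}_\mu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Spectral stability of bi-stochastic kernels under a change of reference set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How far can the spectrum of a bi-stochastic reference kernel move when its
reference measure is replaced by another? For the Gaussian kernel, normalized
with respect to a log-concave measure on a convex body, we show that each
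relaxation time $1/(1-\lambda_k)$ moves by at most $1+2\osc\log(d/d')$, where
$d$ and $d'$ are the two Sinkhorn normalization functions. The constant $2$ is
sharp. The estimate holds in every dimension, at every bandwidth, and for every
$k$, and the reference measures need not be smooth or cover the data. We also
compare the diffusion operators in norm, treat densities that are not
log-concave, and deduce stability with respect to the Hausdorff distance between
reference sets.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}

A reference set reduces the cost of a diffusion method by routing all affinities
between data points through a few chosen points, see
\cite{CoifmanHirn,HKC,ShenWu}. Marshall and Coifman \cite{MC} combine this idea
with Sinkhorn normalization. Let $\mu$ be a probability measure on a compact set
$X\subset\R^n$, let $\nu$ be a reference measure, and put
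$k_\eps(x,r)=e^{-|x-r|^2/\eps}$. By \cite{KnoppSinkhorn} there is a positive
continuous function $d$ on $X$ for which
\begin{equation}\label{kernel}
c_\eps(x,y)=\frac{\int k_\eps(x,r)k_\eps(y,r)\,d\nu(r)}{d(x)d(y)}
\quad\text{satisfies}\quad
\int_X c_\eps(x,y)\,d\mu(y)=1 .
\end{equation}
We write $C_\eps$ for the operator on $L^2(X,\mu)$ with this kernel. The weight
functions of \cite{MC} have been absorbed into $\mu$ and $\nu$. Thus $\mu$ is the
measure specified for the normalization, which may differ from the sampling
distribution.

If $\mu$ and $\nu$ have smooth positive densities $q$ and $p$ on a manifold, then
\cite[Theorem 2]{MC} gives the limit of $(I-C_\eps)f/\eps$ as a multiple of the
sum of two terms
$$
\frac{\Delta(gf)}{g}-\frac{\Delta g}{g}f,
\quad\text{with}\quad g=(q/p)^{1/2}\quad\text{and}\quad g=(qp)^{1/2}.
$$
Each term equals $\Delta f-2\nabla\log g\cdot\nabla f$, so $p$ drops out of the
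sum. We ask whether this cancellation reflects an inequality that holds at a
fixed bandwidth and for arbitrary reference measures.

At first sight this is unlikely. Moving the reference points by a distance $s$
can change the kernel by factors that are exponential in $s/\eps$. When $\eps$ is
small the kernel is governed by the Voronoi diagram of the reference set, whose
combinatorics can change under an arbitrarily small motion. Moreover, if the
reference set does not cover the data, then $(I-C_\eps)/\eps$ need not be close
to a Laplacian. We prove that the spectrum is nevertheless stable, and that its
displacement is controlled by the normalization function $d$ alone.

We work on convex bodies, such as the rectangle and the disc in the experiments
of \cite{MC}. The estimates fail on general domains, and we do not treat curved
manifolds. Section \ref{main} states the results, Section \ref{discrete} gives a
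version for matrices, and Sections \ref{pf1}--\ref{pfrest} contain the proofs.

\section{Main Results}\label{main}
\subsection{Eigenvalues}
Let $X\subset\R^n$ be compact and convex with nonempty interior, and let
$d\mu=e^{-U}dx$ be a probability measure on $X$, with $U$ continuous. A
\emph{reference measure} is any nonzero finite positive Borel measure on $\R^n$
with compact support. The operator $C=C_\eps$ is compact and positive
semi-definite, with eigenvalues
$1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots\ge0$. Since one step of $C$ lasts a
time $\eps$, its relaxation times are
$$
T_k:=\frac{\eps}{1-\lambda_k},\qquad k\ge1 .
$$
Let $\nu'$ be a second reference measure and $\eps'$ a second bandwidth, and
mark the resulting objects with a prime. With $\osc w=\max_Xw-\min_Xw$, define
$$
\omega:=\osc\left(\eps\log d-\eps'\log d'\right)
\quad\text{and}\quad
\bar\eps:=\max\{\eps,\eps'\}.
$$

\begin{theorem}\label{thm1}
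Suppose $U$ is convex. Then for all reference measures $\nu,\nu'$, all
$\eps,\eps'>0$, and all $k\ge1$
$$
|T_k-T_k'|\le2\omega+\bar\eps .
$$
In particular, if $\eps=\eps'$, then
$$
\left|\frac1{1-\lambda_k}-\frac1{1-\lambda_k'}\right|
\le1+2\osc\log\frac d{d'} .
$$
\end{theorem}

\noindent For example, if $d/d'$ varies by a factor of $100$ over $X$, then no
relaxation time moves by more than $11$ steps, although the leading ones are
typically of order $1/\eps$ steps.

The quantity $\omega$ has a geometric meaning. Let $M$ be the diameter of the
union of $X$ and the supports of the reference measures, and put
$$
\ell:=\tfrac12+\osc U+n\log^+(M^2/\eps).
$$

\begin{corollary}\label{cor1}
Suppose $U$ is convex, $\eps=\eps'$, and $\nu,\nu'$ are uniform on sets $Y,Y'$
of at most $m$ points each. Then for all $k\ge1$
$$
|T_k-T_k'|\le2\osc\left(\dist(\cdot,Y)^2-\dist(\cdot,Y')^2\right)
+\eps\,(1+4\ell+2\log m).
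$$
\end{corollary}

\noindent If every point of $X$ is within $h$ of both sets, which always holds
with $h=M$, then the first term is at most $8h$ times the Hausdorff distance
between $Y$ and $Y'$. The sets may have different cardinalities, and their points
may be arbitrarily close together.

Theorem \ref{thm1} also compares the two constructions of \cite{MC}. Let
$B_\eps$ be the single measure operator, whose kernel
$k_\eps(x,y)/(d_B(x)d_B(y))$ is bi-stochastic with respect to $\mu$.

\begin{corollary}\label{cor2}
Suppose $U$ is convex, and let $d_B$ be the normalization function of
$B_{2\eps}$. Then for every reference measure and all $k\ge1$
$$
\left|\frac1{1-\lambda_k(C_\eps)}-\frac1{1-\lambda_k(B_{2\eps})}\right|
\le1+2\osc\log\frac d{d_B}.
$$
\end{corollary}

\noindent A third consequence is that every reference measure can be compressed
with an error that is quadratic in the mesh size.

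\begin{corollary}\label{cor3}
Suppose $U$ is convex. For every reference measure $\nu$ and all $\eps,h>0$
there is a reference measure $\nu'$ with at most $m=(1+4M/h)^n$ atoms such that,
with $\eps'=\eps$,
$$
|T_k-T_k'|\le h^2+\eps\,(1+2\log m)\quad\text{for all}\quad k\ge1 .
$$
\end{corollary}

\noindent The three Corollaries are proved in Section \ref{pfrest}.

\subsection{Diffusion operators}
The operators $C$ and $C'$ can be far apart. Our second result says that the two
diffusions become close once they have run for a time much longer than
$\omega+\bar\eps$.

\begin{theorem}\label{thm2}
There is an absolute constant $A$ such that, if $U$ is convex, then for all
$\nu,\nu',\eps,\eps'$ and all $t>0$
$$
\left\|C^{t/\eps}-(C')^{t/\eps'}\right\|_{L^2(\mu)\to L^2(\mu)}
\le A\left(\sqrt{\frac\omega t}+\frac{\bar\eps}t\right).
$$
\end{theorem}

\noindent By the usual perturbation bound for spectral projections, Theorem
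\ref{thm2} controls the eigenspace of any group of eigenvalues that is separated
from the rest of the spectrum.

\subsection{General densities}
A density with several clusters is not log-concave. Stability persists if the
reference measures resolve the scale at which log-concavity fails.

\begin{theorem}\label{thm3}
Suppose $U+\kappa|x|^2/2$ is convex, where $\kappa>0$. If
$\kappa\bar\eps\le1/4$, and $\osc(\eps\log d)$ and $\osc(\eps'\log d')$ are both
less than $1/\kappa$, then for all $k\ge1$
$$
|T_k-T_k'|\le(4+\kappa T_k)(8\omega+34\bar\eps).
$$
\end{theorem}

\noindent Every $U\in C^2(X)$ admits such a $\kappa$. For uniform measures on
finite sets, the other hypotheses hold at small bandwidths as soon as each point
of $X$ is at distance less than $\kappa^{-1/2}$ from both sets, see
\eqref{softdist}.

\subsection{Sharpness}
Simple examples mark the limits of these results.

\begin{proposition}\label{sharp}
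\hfill
\begin{enumerate}
\item[(i)] The factor $2$ multiplying the oscillation in Theorem \ref{thm1} and
Corollary \ref{cor1} cannot be decreased.
\item[(ii)] The exponent $1/2$ in Theorem \ref{thm2} cannot be increased.
\item[(iii)] For the uniform measure on an L-shaped planar domain, $|T_1-T_1'|$
can stay bounded away from zero while $\omega$ and $\bar\eps$ tend to zero.
\item[(iv)] Without the bounds on the two oscillations, Theorem \ref{thm3} is
false for every choice of absolute constants.
\end{enumerate}
\end{proposition}

\subsection{Connection to landmark methods and entropic transport}
Earlier results in manifold learning compare a kernel with a limiting Laplacian.
For the single measure construction, Wormell and Reich \cite{WormellReich} prove
spectral convergence on the torus, and Cheng and Landa \cite{ChengLanda} prove
convergence on test functions on closed manifolds. For landmark constructions
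with other normalizations, see Shen and Wu \cite{ShenWu} and Yeh, Wu, Wu, and
Tsui \cite{YWWT}; there the landmarks are sampled from a smooth positive density.
Theorem \ref{thm1} compares two kernels directly, and neither has to be near a
Laplacian. The classical tool for this purpose is the comparison of Dirichlet
forms \cite{DSC}. It bounds the ratio $T_k'/T_k$ by $\sup c_\eps/c_\eps'$, which
can be exponential in $1/\eps$.

The operator $C$ is also the linearization of one Sinkhorn cycle for an entropic
transport problem with source $\mu$, and $-\eps\log d$ is the corresponding
potential. If $\nu'$ is a point mass, then Theorem \ref{thm1} gives
$T_1\le4M^2+2\eps$. Up to constants, this case is the spectral gap estimate of
Delalande \cite{Delalande} and of Chizat, Delalande, and Va\v{s}kevi\v{c}ius
\cite{CDV}, which is the closest earlier result that we know. Theorem \ref{thm1}
extends it to differences between arbitrary kernels and to the whole spectrum.
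For unregularized semi-discrete transport, Kitagawa, M\'erigot, and Thibert
\cite{KMT} prove that the analogous matrix is H\"older continuous in the
potential, with constants depending on the fixed finite target. Chhaibi, Gratton,
and Vaiter \cite{CGV} observe numerically that the leading eigenvectors vary
little with the regularization, and ask for a proof. Theorem \ref{thm2} gives an
estimate of this kind for a log-concave source.

Our proofs pass through the generator of the mirror Langevin diffusion, see
\cite{Kolesnikov}, whose relation to Sinkhorn kernels is studied in
\cite{CKP,DKPS,MulcahyPal}. The idea of pairing the Brascamp--Lieb inequality
with a Cram\'er--Rao bound for the conditional laws of an entropic plan is taken
from Chewi and Pooladian \cite{ChewiPooladian}. The main new step is Proposition
\ref{prop1}: the inverse eigenvalues of this generator are Lipschitz in the
uniform norm of its convex potential, although its coefficients involve two
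derivatives of that potential.

\section{The discrete setting}\label{discrete}
Let $x_1,\dots,x_N\in X$ be data points and let $r_1,\dots,r_m$ be reference
points. In the notation of \cite{MC}, put $\mathbf K(i,j)=k_\eps(x_i,r_j)$, let
$\mathbf W$ and $\mathbf V$ be positive diagonal weight matrices, and let
$\mathbf D$ be the positive diagonal matrix for which
$$
\mathbf C=\mathbf D^{-1}\mathbf K\mathbf V^{-1}\mathbf K^\top\mathbf D^{-1}
\mathbf W^{-1}\quad\text{satisfies}\quad\mathbf C\mathbf1=\mathbf1 .
$$
Scale $\mathbf W$ so that $\mu_N=\sum_i\mathbf W(i,i)^{-1}\delta_{x_i}$ is a
probability measure. Let $\mathbf C'$ and $\mathbf D'$ be built in the same way
from a second weighted reference set, with the same $\mathbf W$ and $\eps$. We
write $\cond$ for the ratio of the largest to the smallest entry of a positive
diagonal matrix.

\begin{corollary}\label{cor4}
Suppose $U$ is convex, and that some coupling of $\mu$ and $\mu_N$ moves no point
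by more than $\eta$. Let $\gamma=4M\eta/\eps$. Then for $1\le k<N$
$$
\frac1{1-\lambda_k(\mathbf C')}\le e^{2\gamma}\left(
\frac1{1-\lambda_k(\mathbf C)}+1+2\gamma
+2\log\cond(\mathbf D^{-1}\mathbf D')\right),
$$
and the same holds with $\mathbf C$ and $\mathbf C'$ exchanged.
\end{corollary}

\noindent The statement is deterministic. It therefore covers reference sets that
are selected from the data, as in the pivoted Gram--Schmidt procedure of
\cite{MC}. The last term is available after Sinkhorn iteration, without an
eigendecomposition. The proof is in Section \ref{pfrest}.

\section{Proof of Theorem \ref{thm1}}\label{pf1}

\subsection{Notation}
Norms and inner products are those of $L^2(X,\mu)$. For a vector field $V$ we put
$\dv V=\operatorname{div}V-\nabla U\cdot V$. The outer unit normal of a smooth
boundary $\partial X$ is $\mathbf n$. Its second fundamental form
$\mathrm{II}(V,V)=V\cdot\partial_V\mathbf n$ is nonnegative because $X$ is
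convex.

\subsection{Factorization of the kernel}\label{factor}
Define
$$
b(r)=\int_X\frac{k_\eps(y,r)}{d(y)}\,d\mu(y)\quad\text{and}\quad\beta=b\,\nu .
$$
The normalization \eqref{kernel} says exactly that
\begin{equation}\label{dbeta}
d(x)=\int k_\eps(x,r)\,d\beta(r).
\end{equation}
Conversely, given any nonzero finite positive measure $\beta$ with compact
support, we can define $d$ by \eqref{dbeta}, then $b$, and then $\nu=\beta/b$, and
\eqref{kernel} holds. We may therefore describe the construction by
$(\mu,\beta,\eps)$. In this description $d$ does not depend on $\mu$.

Put
$$
\phi(x)=|x|^2+\eps\log d(x)=\eps\log\int e^{(2x\cdot r-|r|^2)/\eps}\,d\beta(r),
$$
so that $\omega=\osc(\phi-\phi')$. Let $(x,r)$ be a random pair with law
$k_\eps(x,r)d(x)^{-1}d\mu(x)\,d\beta(r)$. Its marginals are $\mu$ and
$\sigma=b\beta=b^2\nu$, and its conditional laws are
$$
d\pi_x(r)=e^{(2x\cdot r-|r|^2-\phi(x))/\eps}\,d\beta(r)
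\quad\text{and}\quad
d\pi^r(x)=\frac{e^{(2x\cdot r-|r|^2-\phi(x))/\eps}}{b(r)}\,d\mu(x).
$$
Define $P:L^2(\sigma)\to L^2(\mu)$ by $Pg(x)=\int g\,d\pi_x$. Then
$P^*f(r)=\int f\,d\pi^r$ and $C=PP^*$. Hence
\begin{equation}\label{var}
\langle f,(I-C)f\rangle=\int\Var_{\pi^r}(f)\,d\sigma(r)
\quad\text{and}\quad
\langle g,(I-P^*P)g\rangle_{L^2(\sigma)}=\int_X\Var_{\pi_x}(g)\,d\mu(x).
\end{equation}
Let $H=\nabla^2\phi$ and $\xi=2r-\nabla\phi(x)$. Differentiating the identity
$\int d\pi_x=1$ twice in $x$ gives
\begin{equation}\label{moments}
\int\xi\,d\pi_x=0\quad\text{and}\quad\int\xi\xi^\top d\pi_x=\eps H(x).
\end{equation}
Thus $\phi$ is convex, and $\nabla\phi(x)=2\bar r_x$, where
$\bar r_x=\int r\,d\pi_x$ is the barycenter in the gradient formula
\cite[Proposition 2]{MC}.

\subsection{Reduction to regular data}\label{regular}
Call the data \emph{regular} if $\partial X$ is smooth, $U\in C^\infty(X)$, and
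neither $\beta$ nor $\beta'$ is supported in a hyperplane. By \eqref{moments},
the Hessians of $\phi$ and $\phi'$ are then positive definite. We claim that it
suffices to prove Theorems \ref{thm1}--\ref{thm3} for regular data.

Choose smooth convex bodies $X_j$ increasing to the interior of $X$. On $X_j$
let $U_j$ be a mollification of $U$ at a scale smaller than
$\dist(X_j,\partial X)$, shifted so that $\rho_j=e^{-U_j}1_{X_j}$ has integral
one. Convexity of $U+\kappa|x|^2/2$ is preserved. Add $1/j$ times Lebesgue
measure on the unit ball to $\beta$ and to $\beta'$.

Then $\rho_j\to e^{-U}$ boundedly and almost everywhere, $d_j\to d$ uniformly on
$X$, and $b_j\to b$ locally uniformly. So the kernels $c_j$ converge to $c_\eps$
uniformly on $X\times X$. The operators on $L^2(X,dx)$ with kernels
$\rho_j(x)^{1/2}c_j(x,y)\rho_j(y)^{1/2}$ therefore converge in Hilbert--Schmidt
norm to $e^{-U/2}Ce^{U/2}$. Their eigenvalues converge, and their positive
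powers converge in norm. The same holds for the primed objects, and all the
oscillations converge. This proves the claim.

From here to the end of Section \ref{pf3} the data are regular.

\subsection{Useful Lemmas}
The first Lemma is the inequality of Brascamp and Lieb \cite{BL}; see
\cite{KolesnikovMilman} for domains with convex boundary. We include a bounded
perturbation, as in Holley and Stroock \cite{HolleyStroock}.

\begin{lemma}\label{lem1}
Let $\pi$ be a probability measure on $X$ with density proportional to
$e^{-W-Z}$, where $W,Z$ are smooth and $\nabla^2W>0$. Then for smooth $f$
$$
\Var_\pi(f)\le e^{\osc Z}\int_X\nabla f\cdot(\nabla^2W)^{-1}\nabla f\,d\pi .
$$
\end{lemma}

\noindent The cited inequality is the case $Z=0$. The general case follows by
writing $\Var_\pi(f)=\min_a\int(f-a)^2d\pi$ and changing the measure on both
sides.

Now let $\phi\in C^\infty(X)$ be any function with $H=\nabla^2\phi>0$ on $X$.
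Let $L$ be the self-adjoint operator associated with the form
$$
\E(f)=\int_X\nabla f\cdot H^{-1}\nabla f\,d\mu,\qquad f\in W^{1,2}(X).
$$
In terms of the vector field $V=H^{-1}\nabla f$, we have $Lf=-\dv V$, with the
boundary condition $V\cdot\mathbf n=0$. This is a smooth uniformly elliptic
problem. Its eigenvalues are $0=\Lambda_0<\Lambda_1\le\cdots$, its eigenfunctions
are smooth up to the boundary, and its resolvent gains two Sobolev derivatives.
Let $E_k$ be the span of the first $k+1$ eigenfunctions, and put
$$
\theta_k(\phi)=1/\Lambda_k,\qquad k\ge1 .
$$
The next Lemma removes both derivatives from a perturbation $w$ of $\phi$, at a
cost that does not involve the ellipticity of $H$.

\begin{lemma}\label{lem2}
Suppose $\nabla^2U\ge-\kappa I$ with $\kappa\ge0$. Let $f$ be smooth, suppose
$V=H^{-1}\nabla f$ satisfies $V\cdot\mathbf n=0$, and let
$J=(\partial_jV_i)_{ij}$. Then
\begin{equation}\label{bochner}
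\int_X\tr(J^2)\,d\mu\le\|Lf\|^2+\kappa\|V\|^2,
\end{equation}
and for every $w\in C^\infty(X)$
\begin{equation}\label{key}
\left|\int_X\nabla^2w(V,V)\,d\mu\right|
\le\osc(w)\left(\|Lf\|^2+\kappa\|V\|^2+\E(f)^{1/2}\E(Lf)^{1/2}\right).
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $HV=\nabla f$ gives
$$
(HJ)_{ij}=\partial_{ij}f-\sum_l(\partial_{ijl}\phi)V_l .
$$
So $\Sigma=HJ$ is symmetric, and
\begin{equation}\label{trace}
\tr(J^2)=\tr(HJH^{-1}J^\top)=\tr\left((H^{-1/2}\Sigma H^{-1/2})^2\right)\ge0 .
\end{equation}
The same positivity underlies the convexity of entropy along generalized
geodesics \cite[Chapter 9]{AGS}.

Next we integrate by parts twice, as in the Bochner--Reilly formula
\cite{KolesnikovMilman}. Let $G=(\dv V)V+JV$. Since
$\nabla^2w(V,V)=V\cdot\nabla(V\cdot\nabla w)-JV\cdot\nabla w$ and
$V\cdot\mathbf n=0$,
$$
\int_X\nabla^2w(V,V)\,d\mu=-\int_XG\cdot\nabla w\,d\mu
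=\int_Xw\dv G\,d\mu-\int_{\partial X}w\,(G\cdot\mathbf n)\,e^{-U}dS .
$$
Differentiating $V\cdot\mathbf n=0$ in the tangent direction $V$ shows that
$G\cdot\mathbf n=-\mathrm{II}(V,V)$. In the interior, the product rule gives
\begin{align*}
\dv((\dv V)V)&=(\dv V)^2+V\cdot\nabla\dv V,\\
\dv(JV)&=\tr(J^2)+\nabla^2U(V,V)+V\cdot\nabla\dv V .
\end{align*}
Since $\dv V=-Lf$, we obtain
\begin{equation}\label{identity}
\int_X\nabla^2w(V,V)\,d\mu=\int_Xw\,d\mathcal R
+\int_Xw\left((Lf)^2-2V\cdot\nabla Lf-\kappa|V|^2\right)d\mu,
\end{equation}
where
$$
d\mathcal R=\left(\tr(J^2)+\nabla^2U(V,V)+\kappa|V|^2\right)d\mu
+\mathrm{II}(V,V)\,e^{-U}dS\ \ge\ \tr(J^2)\,d\mu\ \ge\ 0 .
$$
Take $w=1$ in \eqref{identity}. As $\int V\cdot\nabla Lf\,d\mu=\|Lf\|^2$, we find
that
$$
\mathcal R(X)=\|Lf\|^2+\kappa\|V\|^2,
$$
which proves \eqref{bochner}. For \eqref{key}, subtract a constant from $w$ so
that $|w|\le\osc(w)/2$. Then bound each term of \eqref{identity} by its absolute
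value, using the value of $\mathcal R(X)$ and the Cauchy--Schwarz inequality
$\int|V\cdot\nabla Lf|\,d\mu\le\E(f)^{1/2}\E(Lf)^{1/2}$.
\end{proof}

\subsection{Intermediate results}
Theorem \ref{thm1} rests on two Propositions. The first shows that $L$ is stable
under uniform perturbations of $\phi$. The second compares $C$ with the operator
$L$ built from its own potential.

\begin{proposition}\label{prop1}
Suppose $U$ is convex, and let $\phi_0,\phi_1\in C^\infty(X)$ have positive
definite Hessians. Then for all $k\ge1$
$$
|\theta_k(\phi_1)-\theta_k(\phi_0)|\le2\osc(\phi_1-\phi_0).
$$
\end{proposition}

\begin{proof}
Let $w=\phi_1-\phi_0$ and $\phi_s=\phi_0+sw$. The forms $\E_s$ have a common
domain and are analytic in $s$ near $[0,1]$, and the operators $L_s$ have compact
resolvent. By analytic perturbation theory \cite[Chapter VII, \S4]{Kato},
$\Lambda_k(s)$ is continuous and piecewise analytic, and outside a finite set of
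values of $s$ its derivative is $(\partial_s\E_s)(f)$ for a corresponding unit
eigenfunction $f$. Since
$\partial_sH_s^{-1}=-H_s^{-1}(\nabla^2w)H_s^{-1}$, this reads
\begin{equation}\label{hadamard}
\frac{d\Lambda_k}{ds}=-\int_X\nabla^2w(V,V)\,d\mu,
\qquad V=H_s^{-1}\nabla f .
\end{equation}
Here $\|L_sf\|^2=\Lambda_k^2$, $\E_s(f)=\Lambda_k$, and
$\E_s(L_sf)=\Lambda_k^3$. By \eqref{key} with $\kappa=0$ we have
$|d\Lambda_k/ds|\le2\osc(w)\Lambda_k^2$. Equivalently
$|d\theta_k/ds|\le2\osc(w)$, and we integrate over $[0,1]$.
\end{proof}

\begin{proposition}\label{prop2}
Let $L$ be built from $\phi=|x|^2+\eps\log d$. For smooth $u$, put
$$
f=(I+\eps L)^{-1}u,\quad V=H^{-1}\nabla f,\quad\text{and}\quad
F(x,r)=f(x)+V(x)\cdot\xi .
$$
Then, for any $U$,
\begin{equation}\label{defect}
\left\langle u,\left((I+\eps L)^{-1}-C\right)u\right\rangle
=\int\Var_{\pi^r}(F(\cdot,r))\,d\sigma(r),
\end{equation}
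and so $C\le(I+\eps L)^{-1}$. If $U$ is convex, then also $I-C\le\eps L$ as
forms, and
\begin{equation}\label{sandwich}
\theta_k(\phi)\le T_k\le\theta_k(\phi)+\eps\quad\text{for all}\quad k\ge1 .
\end{equation}
The upper bound in \eqref{sandwich} holds for any $U$.
\end{proposition}

\begin{proof}
By \eqref{moments}, the mean of $F^2$ under the joint law is
$\|f\|^2+\eps\E(f)=\langle u,f\rangle$. The density of $\pi^r$ with respect to
$\mu$ has logarithmic gradient $\xi/\eps$. Since $V\cdot\mathbf n=0$,
integration by parts gives
$$
\int_XV\cdot\xi\,d\pi^r=-\eps\int_X\dv V\,d\pi^r=\eps\,(P^*Lf)(r).
$$
Thus the conditional mean of $F$ given $r$ is $P^*u$, whose mean square is
$\langle u,Cu\rangle$. Subtracting proves \eqref{defect}. By the min-max
principle $\lambda_k\le(1+\eps\Lambda_k)^{-1}$, which is the upper bound in
\eqref{sandwich}.

The Lebesgue density of $\pi^r$ is proportional to $e^{-W}$ with
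$W=U+(\phi-2x\cdot r)/\eps$. If $U$ is convex, then $\nabla^2W\ge H/\eps$.
Applying Lemma \ref{lem1} and integrating over $\sigma$, we see from \eqref{var}
that $\langle f,(I-C)f\rangle\le\eps\E(f)$ for every smooth $f$, and hence on the
whole form domain. Testing on $E_k$ gives $1-\lambda_k\le\eps\Lambda_k$, which is
the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{sandwich} and Proposition \ref{prop1},
$$
T_k-T_k'\le\theta_k(\phi)+\eps-\theta_k(\phi')\le2\omega+\eps .
$$
Exchanging the two kernels gives $T_k'-T_k\le2\omega+\eps'$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{pf2}

\subsection{Intermediate results}
The last term of \eqref{key} involves a derivative of $Lf$, so Lemma \ref{lem2}
does not bound the derivative of a resolvent in norm. We avoid this loss by
testing on an eigenfunction of the difference of the two resolvents.

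\begin{proposition}\label{prop3}
Under the hypotheses of Proposition \ref{prop1}, for all $t>0$
$$
\left\|(I+tL_1)^{-1}-(I+tL_0)^{-1}\right\|^2\le\frac{2\osc(\phi_1-\phi_0)}t .
$$
\end{proposition}

\begin{proof}
Keep the notation $w$, $\phi_s$, and let $R_s=(I+tL_s)^{-1}$ and
$\alpha=\|R_1-R_0\|$. Since $0\le R_s\le I$ we have $\alpha\le1$, and we may
assume $\alpha>0$. The operator $R_1-R_0$ is compact and self-adjoint, so there
is a unit vector $u$ with
\begin{equation}\label{extremal}
R_1u-R_0u=\pm\alpha u .
\end{equation}
Both resolvents gain two derivatives, so \eqref{extremal} shows that $u$ is
smooth.

Let $f=R_su$ and $V=H_s^{-1}\nabla f$. The spectral theorem gives
$$
\|tL_sf\|\le1,\qquad t\E_s(f)\le\tfrac14,\qquad\E_s(tL_sf)\le\E_s(u).
$$
The derivative of $\langle u,R_su\rangle$ is
$-t(\partial_s\E_s)(f)=t\int\nabla^2w(V,V)\,d\mu$. Therefore, by \eqref{key},
\begin{equation}\label{resder}
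\left|\frac d{ds}\langle u,R_su\rangle\right|
\le\frac{\osc w}t\left(1+\frac12\sqrt{t\E_s(u)}\right).
\end{equation}
Since $H_s\ge sH_1$ and $H_s\ge(1-s)H_0$, we have $\E_s\le\E_1/s$ and
$\E_s\le\E_0/(1-s)$. We use the first bound on $R_1u$ and the second on $R_0u$.
By \eqref{extremal},
$$
\sqrt{t\E_s(u)}\le\frac1\alpha\left(\frac1{2\sqrt s}+\frac1{2\sqrt{1-s}}\right),
$$
and the right side has integral $2/\alpha$ over $[0,1]$. Integrating
\eqref{resder} yields
$$
\alpha\le\frac{\osc w}t\left(1+\frac1\alpha\right)\le\frac{2\osc w}{t\alpha},
$$
which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}[Proof of Theorem \ref{thm2}]
The norm in question is at most $1$, so we may assume $t\ge\bar\eps$. Let
$j=t/\eps$ and $S=(I+j(I-C))^{-1}$. By Proposition \ref{prop2},
$\eps L(I+\eps L)^{-1}\le I-C\le\eps L$. Inversion reverses the order of positive
operators, so
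$$
(I+tL)^{-1}\le S\le(I+\eps L)(I+(t+\eps)L)^{-1}\le(I+tL)^{-1}+\frac\eps tI .
$$
The same holds for $S'$, and Proposition \ref{prop3} gives
\begin{equation}\label{SS}
\|S-S'\|\le\sqrt{2\omega/t}+\bar\eps/t .
\end{equation}
Fix $\chi\in C_c^\infty(\R)$ with $\chi(z)=e^{1-1/z}$ for $0<z\le1$, so that
$\chi(S)=e^{-j(I-C)}$. Fourier inversion and the bound
$\|e^{i\zeta S}-e^{i\zeta S'}\|\le|\zeta|\,\|S-S'\|$ show that
$\|\chi(S)-\chi(S')\|\le A_0\|S-S'\|$ for an absolute constant $A_0$. Finally,
for $j\ge1$ and $0\le y\le j$,
$$
1\ge e^y(1-y/j)^j\ge(1-y^2/j^2)^j\ge1-y^2/j .
$$
Hence $\|C^j-e^{-j(I-C)}\|\le\sup_{y\ge0}y^2e^{-y}/j\le\eps/t$, and likewise for
$C'$. The triangle inequality and \eqref{SS} finish the proof.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{pf3}

\subsection{Intermediate results}
In this section $\nabla^2U\ge-\kappa I$. Two steps of Section \ref{pf1} need to be
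replaced: we must control the term $\kappa\|V\|^2$ in Lemma \ref{lem2}, and the
measures $\pi^r$ are no longer log-concave.

\begin{proposition}\label{prop4}
Suppose $\phi\in C^\infty(X)$ has positive definite Hessian and
$\kappa\osc(\phi-|x|^2)\le1$. If $f\in E_k$, $\|f\|\le1$, and
$V=H^{-1}\nabla f$, then
$$
Q:=2\Lambda_k^2+\kappa\|V\|^2\le4\Lambda_k^2+\kappa\Lambda_k .
$$
\end{proposition}

\begin{proof}
For such $f$ the bracket in \eqref{key} is at most $Q$. Choosing $w=|x|^2-\phi$
gives $2\|V\|^2-\E(f)\le Q/\kappa$. Since $\E(f)\le\Lambda_k$, it follows that
$Q\le2\Lambda_k^2+\kappa\Lambda_k/2+Q/2$.
\end{proof}

\begin{proposition}\label{prop5}
Suppose $\kappa\eps\le1/4$ and $\kappa\osc(\eps\log d)\le1$. Let
$\theta_k=\theta_k(\phi)$ for $\phi=|x|^2+\eps\log d$. Then
$$
|T_k-\theta_k|\le2\eps\,(4+\kappa\theta_k).
$$
\end{proposition}

\begin{proof}
The bound $T_k\le\theta_k+\eps$ is part of Proposition \ref{prop2}. For the other
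direction, the density of $\pi^r$ is proportional to $e^{-W-Z}$ with
$$
W=\left(\frac1\eps-\frac\kappa2\right)\phi+U+\frac\kappa2|x|^2
-\frac{2x\cdot r}\eps
\quad\text{and}\quad
Z=\frac\kappa2\left(\phi-|x|^2\right).
$$
Here $\nabla^2W\ge7H/(8\eps)$ and $\osc Z\le1/2$. Since $8e^{1/2}/7<2$, Lemma
\ref{lem1} gives
$$
\Var_{\pi^r}(F)\le2\eps\int_X\nabla_xF\cdot H^{-1}\nabla_xF\,d\pi^r .
$$
We apply this to the function $F$ of Proposition \ref{prop2}, for a unit vector
$u\in E_k$. Then $f\in E_k$ and $\|f\|\le1$. The leading terms of the gradient
cancel:
$$
\nabla_xF=\nabla f-HV+J^\top\xi=J^\top\xi .
$$
By \eqref{moments} and \eqref{trace}, the mean of
$\nabla_xF\cdot H^{-1}\nabla_xF$ under $\pi_x$ is $\eps\tr(J^2)$. So, by
\eqref{bochner}, the right side of \eqref{defect} is at most $2\eps^2Q$.
Proposition \ref{prop4} and the min-max principle now give
$$
1-\lambda_k\le\eps\Lambda_k+2\eps^2\left(4\Lambda_k^2+\kappa\Lambda_k\right).
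$$
Using $1/(1+y)\ge1-y$, we conclude that
$T_k\ge\theta_k-2\eps(4+\kappa\theta_k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\phi_s=(1-s)\phi+s\phi'$, $\theta(s)=\theta_k(\phi_s)$, and
$y=4+\kappa\theta(0)$. The hypotheses give $\kappa\osc(\phi_s-|x|^2)\le1$ for
$0\le s\le1$, and $\kappa\omega\le2$. By \eqref{hadamard}, \eqref{key}, and
Proposition \ref{prop4},
$$
|d\theta/ds|\le\omega\,(4+\kappa\theta(s)).
$$
Gronwall's inequality yields $4+\kappa\theta(s)\le e^{2s}y$, and therefore
$|\theta(1)-\theta(0)|\le4\omega y$. Applying Proposition \ref{prop5} to both
kernels, we get
$$
|T_k-T_k'|\le\left(2\eps+4\omega+2e^2\eps'\right)y\le(4\omega+17\bar\eps)\,y .
$$
Proposition \ref{prop5} also gives $4+\kappa T_k\ge(1-2\kappa\eps)y\ge y/2$, and
the Theorem follows.
\end{proof}

\section{Proof of Corollaries \ref{cor1}--\ref{cor4} and Proposition \ref{sharp}}
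\label{pfrest}

\subsection{Proof of Corollary \ref{cor1}}
We first show that $d^2$ is comparable to a kernel density estimate of $\nu$.
Convexity of $U$ is not needed here.

\begin{lemma}\label{lem3}
Let $K(x,y)=\int k_\eps(x,r)k_\eps(y,r)\,d\nu(r)$. Then
$$
e^{-\ell}K(x,x)^{1/2}\le d(x)\le K(x,x)^{1/2}\quad\text{for all}\quad x\in X .
$$
\end{lemma}

\begin{proof}
Since $\sigma=b^2\nu$ is a probability measure, the upper bound follows from
\eqref{dbeta} and the Cauchy--Schwarz inequality. Let
$\Phi(z)=\log\int e^{(2z\cdot r-2|r|^2)/\eps}d\nu(r)$. Its Hessian is $4/\eps^2$
times the covariance of a probability measure on a set of diameter at most $M$,
so $\nabla^2\Phi\le(M/\eps)^2I$. Hence
$$
\frac{K(x,y)}{K(x,x)^{1/2}K(y,y)^{1/2}}
=\exp\left(\Phi(x+y)-\frac{\Phi(2x)+\Phi(2y)}2\right)
\ge\exp\left(-\frac{M^2|x-y|^2}{2\eps^2}\right).
$$
Inserting the upper bound for $d(y)$ into $d(x)=\int K(x,y)d(y)^{-1}d\mu(y)$
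gives
$$
d(x)\ge e^{-1/2}K(x,x)^{1/2}\,\mu\{y:|y-x|\le\eps/M\}.
$$
The last set contains $x+a(X-x)$ with $a=\min\{1,\eps/M^2\}$, whose measure is
at least $a^ne^{-\osc U}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Scaling $\nu$ changes neither $C$ nor $\omega$, so let $\nu$ be counting measure
on $Y$. Then $1\le K(x,x)e^{2\dist(x,Y)^2/\eps}\le m$, and Lemma \ref{lem3} gives
\begin{equation}\label{softdist}
\osc\left(\eps\log d+\dist(\cdot,Y)^2\right)
\le\eps\left(\ell+\tfrac12\log m\right).
\end{equation}
Use \eqref{softdist} for both sets to bound $\omega$ in Theorem \ref{thm1}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor2}--\ref{cor4}}
\begin{proof}[Proof of Corollary \ref{cor2}]
We have $\int_{\R^n}k_\eps(x,r)k_\eps(y,r)\,dr=(\pi\eps/2)^{n/2}k_{2\eps}(x,y)$.
Thus $B_{2\eps}$ has the form \eqref{kernel}, with normalization function $d_B$
and with a multiple $\nu_B$ of Lebesgue measure in place of $\nu$. Let
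$\beta=b\nu_B$ be the finite measure of Section \ref{factor}, and let $\beta_j$
be its restriction to the ball of radius $j$. Then $d_j\to d_B$ uniformly on $X$,
so $b_j/b\to1$ uniformly on $\R^n$. The kernels built from $\beta_j$ therefore
converge uniformly to that of $B_{2\eps}$. Apply Theorem \ref{thm1} and let
$j\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
We adapt Dudley's construction of approximating polytopes \cite{Dudley}. The
points $x+\bar r_x$, $x\in X$, lie in a ball of radius $2M$. Choose a maximal
$h$-separated family $x_i+\bar r_{x_i}$ among them. By comparing volumes, it has
at most $m$ members. Let $a_i(x)=\phi(x_i)+2\bar r_{x_i}\cdot(x-x_i)$ be the
tangent plane of $\phi$ at $x_i$. By convexity,
$$
0\le\phi(x)-a_i(x)\le2(\bar r_x-\bar r_{x_i})\cdot(x-x_i)
\le\tfrac12\left|x+\bar r_x-x_i-\bar r_{x_i}\right|^2,
$$
so $\phi-h^2/2\le\max_ia_i\le\phi$ on $X$. The function
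$\phi'=\eps\log\sum_ie^{a_i/\eps}$ is the potential of a measure $\beta'$ with
atoms at the points $\bar r_{x_i}$. By Section \ref{factor}, it arises from a
reference measure $\nu'$ with the same atoms. Since
$\omega\le h^2/2+\eps\log m$, Theorem \ref{thm1} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor4}]
Apply Section \ref{factor} to $\mu_N$ to obtain $\beta$ and $\beta'$. Formula
\eqref{dbeta} extends the diagonals of $\mathbf D$ and $\mathbf D'$ to functions
$d$ and $d'$ on $X$. Let $C$ and $C'$ be the operators given by
$(\mu,\beta,\eps)$ and $(\mu,\beta',\eps)$. They have the same functions $d$,
$d'$ and the same conditional laws $\pi_x$, $\pi_x'$ as the matrices.

The operators $PP^*$ and $P^*P$ have the same nonzero eigenvalues. By
\eqref{var}, if $k$ is less than the number of atoms of $\beta$, then
$1-\lambda_k(C)$ is the corresponding min-max value of
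$$
\frac{\int\Var_{\pi_x}(g)\,d\mu(x)}{\iint g^2\,d\pi_x\,d\mu(x)},
$$
and $1-\lambda_k(\mathbf C)$ is obtained by replacing $\mu$ with $\mu_N$. For the
remaining $k$ both numbers equal $1$. If $|x-y|\le\eta$, then the logarithm of
$d\pi_x/d\pi_y$ has oscillation at most $2M\eta/\eps=\gamma/2$ in $r$, so
$\pi_x\le e^{\gamma/2}\pi_y$. Integrating over the coupling, we see that the
numerator and the denominator each change by a factor of at most $e^{\gamma/2}$.
Therefore
$$
e^{-\gamma}\le\frac{1-\lambda_k(\mathbf C)}{1-\lambda_k(C)}\le e^\gamma,
$$
and likewise for the primed objects. Finally, $|\nabla(\phi-\phi')|\le2M$, and
each point of $X$ is within $\eta$ of a data point, so
$\omega/\eps\le\log\cond(\mathbf D^{-1}\mathbf D')+\gamma$. Now apply Theorem
\ref{thm1} to $C$ and $C'$.
\end{proof}

\subsection{Proof of Proposition \ref{sharp}}
\begin{proof}[Proof of Proposition \ref{sharp}]
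For (i), let $\mu$ be uniform on $[-1,1]$. The substitution $V=f_x/\phi_{xx}$
turns $Lf=\Lambda f$, $\Lambda>0$, into $-V_{xx}=\Lambda\phi_{xx}V$ with
$V(\pm1)=0$. Hence
$$
\theta_1(\phi)=\max_{V\in\mathcal B}\int_{-1}^1V^2\phi_{xx}\,dx,
\quad\text{where}\quad
\mathcal B=\left\{V:V(\pm1)=0,\ \int_{-1}^1V_x^2\,dx\le1\right\}.
$$
The set $\mathcal B$ is compact in the uniform norm. For $0\le s<a<1$ take the
uniform reference measure on $Y_s=\{\pm a,\pm(a-s)\}$, and put $z=a-s/2$. By
\eqref{softdist}, as $\eps\to0$ the potential $\phi$ converges uniformly, up to
constants, to $\max_{r\in Y_s}(2xr-r^2)$. So the measures $\phi_{xx}\,dx$, whose
mass is at most $4a$, converge in distributions to
$4(a-s)\delta_0+2s(\delta_z+\delta_{-z})$. By \eqref{sandwich}, $T_1$ tends to
$$
T(s)=\max_{V\in\mathcal B}
\left(4aV(0)^2-2s\left(2V(0)^2-V(z)^2-V(-z)^2\right)\right).
$$
On $\mathcal B$ we have $V(0)^2\le1/2$, with equality only for
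$\pm(1-|x|)/\sqrt2$. Thus $T(0)=2a$, and as $s\to0$ the maximizers converge
uniformly, up to sign, to this function. It follows that
$$
T(0)-T(s)\ge2as(2-a)+o(s),
\quad\text{while}\quad
\osc\left(\dist(\cdot,Y_0)^2-\dist(\cdot,Y_s)^2\right)=2as-s^2 .
$$
The lower limit of the ratio as $s\to0$ is at least $2-a$. Letting $a\to0$ proves
(i).

The other parts use two reference points $\pm ae_1$, with
$\beta(\{\pm ae_1\})=e^{\mp2az/\eps}$ for a parameter $z$. Then
$\phi=\eps\log\cosh(2a(x_1-z)/\eps)$ up to a constant, so two parameters $z,z'$
give $\omega\le4a|z-z'|$. Let
$$
\psi(x)=\pi_x(\{ae_1\})=\left(1+e^{-4a(x_1-z)/\eps}\right)^{-1}.
$$
The operator $C$ has rank two, with nontrivial eigenfunction
$\psi-\int\psi\,d\mu$. By \eqref{var},
$$
1-\lambda_1=\frac{\int\psi(1-\psi)\,d\mu}{\int\psi\,d\mu\int(1-\psi)\,d\mu}.
$$
Let $\Gamma$ and $\rho$ be the distribution function and the density of $x_1$
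under $\mu$. Since $\int_\R\psi(1-\psi)\,dx_1=\eps/(4a)$,
\begin{equation}\label{two}
\lim_{\eps\to0}T_1=4a\,\frac{\Gamma(z)(1-\Gamma(z))}{\rho(z)}
\end{equation}
whenever $\rho$ is bounded, and is continuous and positive at $z$. Convexity of
$X$ plays no role in this computation.

For (ii), let $\mu$ be uniform on $[-1,1]$, and take $a=t=1$, $z=0$, and $z'=s$.
On functions of mean zero, $C^{1/\eps}$ converges in norm to $e^{-1/2}$ times the
projection onto the centered indicator of $\{x>0\}$. Similarly $(C')^{1/\eps}$
converges to a multiple of the projection onto the centered indicator of
$\{x>s\}$. The sine of the angle between these two functions is
$(2s/(1+s))^{1/2}$. Testing on the unit vector in their span that is orthogonal
to the second, we find that the limits differ in norm by at least
$e^{-1/2}(2s/(1+s))^{1/2}$, while $\omega\le4s$.

For (iii), let $X=([0,2]\times[0,1])\cup([0,1]\times[0,2])$. The density $\rho$
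drops by a factor of two at $1$. So the limits \eqref{two} for $z=1-s$ and
$z'=1+s$ stay apart as $s\to0$, while $\omega\le8as$.

For (iv), take a smooth density $1/4\le\rho\le1$ on $[-1,1]$ whose derivative at
$0$ is large. The derivative of $\Gamma(1-\Gamma)/\rho$ at $0$ is then as large
in absolute value as we wish. Choose $a$ so small that $\kappa$ times the limit
\eqref{two} at $z=0$ is less than $1$. Letting $\eps\to0$ and then $z'\to z=0$
makes $|T_1-T_1'|/(\omega+\eps)$ as large as we wish, with $4+\kappa T_1\le5$.
\end{proof}

\end{document}
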